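# Exact Volatility and Gains of the Standard Logit Minority Game with Producers, Down to the Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Challet, Marsili and Zhang predicted the volatility of the Minority Game with producers, and the gains of its participants, by assuming a stationary state with independent agents. We prove these formulas for the on-line dynamics with two binary strategies per speculator. The result covers the whole asymmetric phase, every finite logit learning rate, and any proportion of producers and noise traders in the standard game. Correlated strategies are allowed if $\rho+2c\ge1$, where $\rho$ is the number of producers per speculator and $c$ is the probability that a speculator's two strategies agree. Information is random, initial scores are zero, and the number of agents tends to infinity before the number of rounds per information state. The main step is an optimal transport inequality that excludes persistent volatility cycles.

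## I. Introduction

The Minority Game [1] describes adaptive traders who profit by acting against the majority. Challet, Marsili and Zhang [2] added producers, whose behavior is fixed, and noise traders. Their central result is a set of formulas for the volatility and for the gain of each group, stated for the asymmetric phase. It rests on the replica method [3] and on the assumption that different speculators fluctuate independently.

The independence assumption has been the harder one to justify. Marsili and Challet [4] replaced the game by a Langevin equation at constant temperature and found that its stationary measure factorizes. They note that they could not prove their approximation of the noise. Coolen and Heimel [5] derived dynamical mean-field equations without that approximation, but obtained a closed volatility formula only by approximating the short-time terms. Correlated strategies are studied by the same method in [6].

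The difficulty is a feedback. The temperature of the scores is the volatility itself, so a burst of volatility heats the system and could sustain a cycle. Near the transition the relaxation time diverges, and a perturbative argument cannot exclude this. We compare what a cycle could gain from the feedback with the cost of coordinating the agents. The cost is larger at every point of the asymmetric phase.

Several tools are borrowed. The product measure is that of [4]. The agreement of discrete and Gaussian sampling noise in linear models is known for stochastic gradient descent [7,8]. We also use state evolution [9,10], Gaussian comparison [11,12], Wasserstein calculus [13] with a dimensional refinement in the spirit of [14], and the varentropy bound [15]. The new part is the balance between feedback and cost in Section VI. The longer calculations are in the appendices.

## II. Main results

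The following hold for random information, zero initial scores and $\rho+2c\ge1$, with $N\to\infty$ before the long-time limit. The precise statement is in Section IV.

1. The volatility formula of [2] is exact for **every** $\alpha>\alpha_c$ and **every** finite learning rate. No stationary state is assumed.
2. The instantaneous volatility is close to this value at all but a vanishing fraction of times. Persistent volatility cycles do not occur.
3. The predicted gains of producers and speculators are exact. Hence so is the condition under which speculation pays.
4. Noise traders add their own variance to the volatility and leave the gains of the other two groups unchanged.

The deterministic choice rule, the opposite order of limits and the symmetric phase are not covered.

## III. Formalism and review

There are $P$ information states, with $P/N\to\alpha$. Speculator $i\le N$ holds two tables of fair signs $a^\mu_{\pm,i}$. They agree with probability $c<1$, independently for each $(i,\mu)$. Each of $\rho N$ producers follows one independent table of fair signs, and each of $\eta N$ noise traders tosses a coin in every round. Put $\xi_i^\mu=(a^\mu_{+,i}-a^\mu_{-,i})/2$. Let $\Omega^\mu$ be the sum of all $(a^\mu_{+,i}+a^\mu_{-,i})/2$ and of the producers' entries.

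In round $\ell$ a state $\mu$ is drawn uniformly. The speculators choose independent signs $s_i$ with means $\tanh(\Gamma\Delta_i/P)$, the learning rate $\Gamma$ being scaled as in [4]. Then
$$A(\ell)=\Omega^\mu+\sum_i\xi_i^\mu s_i+A_{\rm noise},\qquad \Delta_i\leftarrow\Delta_i-\xi_i^\mu A(\ell),\qquad \Delta_i(0)=0 .$$
A bid $b$ earns $-bA(\ell)$.

### A. Quantities of interest

The instantaneous volatility $\sigma^2(\ell)$ is the expectation of $A(\ell)^2$ given the tables and the past. We write $G_{\rm prod}$ and $G_{\rm spec}$ for the expected total gain per round of each group over the first $TP$ rounds.

Let $K=(1+\rho)/(1-c)$, so that $\rho+2c\ge1$ means $K\ge2$. With $z$ standard Gaussian, the equations of [2] read
$$Q=\mathbb E\min(1,z^2/\zeta^2),\quad \alpha=\zeta^2(K-1+Q),\quad \kappa=\frac{\operatorname{erf}(\zeta/\sqrt2)}{\alpha},\quad \chi=\frac{\kappa}{1-\kappa}.$$
They determine $\zeta>0$ uniquely. The asymmetric phase $\alpha>\alpha_c$ is the region $\kappa<1$.

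### B. Notation for averages

Time is $t=\ell/P$, and $\langle\cdot\rangle$ is the average over $[0,T]$. An overline is the average over $m\in[-1,1]$ with density proportional to $e^{-\zeta^2m^2/2}$. Put
$$v=\overline{1-m^2},\qquad [g]=\overline{(1-m^2)g(m)}/v,\qquad \eta'=\frac{\eta}{(1-c)\alpha},$$
$$2\theta_*=\frac{(1-\kappa)^2}{\zeta^2}+\eta'+\kappa v,\qquad \lambda=\frac{\kappa v}{2\theta_*},\qquad j=\kappa v\zeta^2=\frac{1-Q}{K-1+Q}\le1 .$$
We have $v\ge2/3$. If $g$ is even and increasing on $[0,1]$, then $[g]$ is at most the average of $g$ under the *parabolic* density $\frac34(1-m^2)$. The second, fourth and sixth moments of that density are $1/5$, $3/35$ and $1/21$.

## IV. Speculators, producers and noise traders

**Theorem.** *Let $0\le c<1$, $\rho,\eta\ge0$, $\rho+2c\ge1$, $\alpha>\alpha_c$ and $0<\Gamma<\infty$. Put*
$$\sigma_*^2=\frac{c+\rho+(1-c)Q}{(1+\chi)^2}+(1-c)(1-Q)+\eta .$$
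*Then*
$$\lim_{T\to\infty}\limsup_{N\to\infty}\frac1{TP}\sum_{\ell<TP}\mathbb E\Big|\frac{\sigma^2(\ell)}N-\sigma_*^2\Big|=0. \tag{1}$$
*In the same order of limits,*
$$\frac{G_{\rm prod}}N\to-\frac{\rho}{1+\chi},\qquad \frac{G_{\rm spec}}N\to\frac{\rho}{1+\chi}-\sigma_*^2+\eta. \tag{2}$$

The standard game is $c=1/2$, and there $\rho$ is unrestricted.

To start the proof, rescale:
$$\Xi_{\mu i}=\frac{\xi_i^\mu}{\sqrt{(1-c)P}},\qquad \omega=\frac{\Omega}{\sqrt{(1-c)P}},\qquad y=\frac{\Delta}{(1-c)P}.$$
Write $\Xi_i$ for the columns of $\Xi$, and $\omega_{\rm p}$ for the producers' part of $\omega$. With $\gamma=(1-c)\Gamma$ and $f(y)=\tanh\gamma y$, put
$$a(y)=\omega+\Xi f(y),\qquad V(y)=\eta'+\frac1P\sum_i(1-f(y_i)^2),\qquad \mathcal S(y)=\frac{|a(y)|^2}P+V(y).$$
Up to a vanishing error, $\sigma^2(\ell)/N=(1-c)\alpha\,\mathcal S$. Also $\sigma_*^2=(1-c)\alpha\cdot2\theta_*$.

We compare the game with a diffusion in which $\Xi$ and the two parts of $\omega$ are independent Gaussian arrays with the same limiting variances:
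$$dX=-a(y)\,dt+\sqrt{2\theta(t)}\,d\mathcal B,\qquad y=\Xi^TX,\qquad X_0=0. \tag{3}$$
Here $\mathcal B$ is Brownian motion in $\mathbb R^P$.

**Lemma 1.** *Fix $T$ and a small $h>0$. There is a deterministic step function $\theta:[0,T]\to(0,C]$, independent of $N$, such that*
$$\limsup_N\mathbb E|\mathcal S(y_t)-2\theta(t)|\le C_T\sqrt h\qquad(t\le T)$$
*both for the game and for (3). Their values of $\mathbb E\,\omega_{\rm p}\cdot a(y_t)/P$ differ by at most $C_T\sqrt h$ in the limit.*

The proof is in Appendix A. It remains to show that $\theta(t)$ is close to $\theta_*$ at most times.

From now on we study (3). Unless stated otherwise, $\mathbb E$ is conditional on $(\Xi,\omega)$, and statements hold with probability tending to one. A cutoff $\varepsilon$ appears below. The symbol $o(1)$ refers to the limits $N\to\infty$, $h\to0$, $T\to\infty$, $\varepsilon\to0$, in this order. Constants $C$ do not depend on these four parameters.

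## V. Frozen and active agents

Let $m$ minimize $|\omega+\Xi m|$ over $[-1,1]^N$, and put $a^*=\omega+\Xi m$. The active agents are $F=\{i:|m_i|<1\}$. Optimality gives $\Xi_F^Ta^*=0$, and $h_i:=-m_i\Xi_i\cdot a^*\ge0$ for $i\notin F$.

**Lemma 2.** *(a) The minimizer is unique, $|a^*|^2/P\to(1-\kappa)^2/\zeta^2$ and $|F|/P\to\kappa$. The empirical law of $m$ tends to that of $z/\zeta$ clipped to $[-1,1]$. The limiting fraction of frozen agents with $h_i\le\epsilon$ tends to zero with $\epsilon$.*

*(b) Given $m$, the law of $\Xi_F$ has an $L^2$-bounded density with respect to the reference law of $\mathsf G\Sigma^{1/2}/\sqrt P$. Here $\mathsf G$ is a standard Gaussian matrix and*
$$\Sigma=\mathrm{Id}-\frac{m_Fm_F^T}{N(K-1)+|m|^2}.$$

The proof is in Appendix B. By (b), events of vanishing reference probability have vanishing probability. In particular, the least singular value of $\Xi_F$ stays bounded away from zero.

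Define
$$G=\{i:|m_i|\le1-\varepsilon\},\qquad n=|G|,\qquad w=f(y)-m,\qquad \tilde X=X+ta^*.$$
Given $y$, let $s$ be a vector of independent signs with mean $f(y)$.

**Lemma 3.** *We have $\mathbb E|\tilde X_t|^2\le CNt$. For $T$ large in terms of $\varepsilon$,*
$$\langle\mathbb E|s_{G^c}-m_{G^c}|^2\rangle\le C\varepsilon^2N. \tag{4}$$
*Moreover,*
$$\langle\mathbb E\,y_G\cdot w_G\rangle\le n\langle\theta\rangle+o(N). \tag{5}$$

*Proof.* We have $w_iy_i\ge-R(y_i)$, where $R(y)=|y|(1-\tanh\gamma|y|)$ is bounded and vanishes at infinity. Since $a=a^*+\Xi w$, Itô's formula gives
$$\frac{d}{dt}\frac12\mathbb E|\tilde X|^2=P\theta-\mathbb E\,w\cdot y-t\sum_{i\notin F}h_i\mathbb E|w_i|\le CN .$$
This proves the first claim.

For $i\notin F$ we have $m_iy_i=th_i+m_i\Xi_i\cdot\tilde X$. Thus on average at most $CN/(\epsilon^2t)$ frozen agents have both $h_i>\epsilon$ and $m_iy_i<\epsilon t/2$. By Lemma 2(a),
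$$N^{-1}\sum_{i\notin F}\big\langle\mathbb E(|w_i|+R(y_i))\big\rangle\to0\qquad(T\to\infty). \tag{6}$$
Also $\Xi\langle\mathbb Ew\rangle=-\mathbb E\tilde X_T/T$. Together with (6) and the bound on the least singular value, this gives $|\langle\mathbb Ew\rangle|^2/N\to0$. Now (4) follows from $\mathbb E(s_i-m_i)^2=1-m_i^2-2m_i\mathbb Ew_i$.

For (5), consider the cone
$$\mathcal C=\{X:\ \Xi_F^TX=0,\ \ m_i\Xi_i\cdot X\ge0\ \text{ for } i\notin F\},$$
which contains $-a^*$. Let $X^\circ$ be the projection of $X$ on $\mathcal C$, and let $U=|X-X^\circ|^2/2$. This function is $C^{1,1}$, with gradient $X-X^\circ$. Almost everywhere, its Laplacian is at most the number of constraints active at $X^\circ$. Since $|X^\circ+ta^*|\le|\tilde X|$, the preceding count gives $\langle\theta\,\mathbb E\Delta U\rangle\le|F|\langle\theta\rangle+o(N)$.

The vector $X-X^\circ$ lies in the polar cone, so $(X-X^\circ)\cdot a^*\ge0$. For frozen $i$, the sign of $w_i$ is $-m_i$. Hence $(X-X^\circ)\cdot a\ge y\cdot w$. Itô's formula and $U(X_T)\ge0$ give $\langle\mathbb E\,y\cdot w\rangle\le|F|\langle\theta\rangle+o(N)$. Remove the agents outside $G$ using (6) and $|F\setminus G|\le C\varepsilon N$. ∎

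## VI. Volatility

### A. The feedback

On $\mathbb R^G$ define
$$\Phi(y)=\sum_{i\in G}\big(\gamma^{-1}\log\cosh\gamma y_i-m_iy_i\big),\qquad \pi_\vartheta\propto e^{-\Phi/\vartheta}.$$
Then $\nabla\Phi=w_G$. Under any $\pi_\vartheta$, the sampled signs $s_i$ are independent with means $m_i$.

Let $J=\Xi_G^T\Xi_G$. At time $t$, couple $y_G$ with $y'\sim\pi_{\theta_*}$ optimally for the cost $|J^{-1/2}(y_G-y')|^2$. Choose $\vartheta$ so that $\pi_\vartheta(\Phi)=\mathbb E\Phi(y_G)$. Put $\tau=\sqrt{\theta(t)/\theta_*}$ and
$$B=\frac{\mathbb E\{\Phi(y')-\Phi(y_G)-w_G\cdot(y'-y_G)\}}{n\theta_*},\qquad D=\frac1n\mathrm{KL}\big(\mathrm{Law}(y_G)\,\|\,\pi_\vartheta\big).$$

**Proposition 4.** $\big\langle B+2\tau e^{D/2}-1-\tau^2\big\rangle\le o(1)$.

*Proof.* Put $x=J^{-1/2}y_G$ and $x'=J^{-1/2}y'$. The process $x$ has noise covariance $2\theta\,\mathrm{Id}$ and bounded Lipschitz drift $b=-J^{-1/2}\Xi_G^T\Xi w$, as a function of $X$. For $t>0$ its density $\varrho$ has finite Fisher information. It solves the continuity equation with velocity $\mathbb E(b|x)-\theta\nabla\log\varrho$.

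Let $\mathcal T$ be the optimal map from $x$ to $x'$, and let $Z=\mathbb E\,x\cdot x'$. Let $S$ and $S_*$ be the entropies of $y_G$ and $y'$, divided by $n$. We use two standard facts [13, §§8.4, 10.4]. The formula for the derivative of the Wasserstein distance gives, for almost every $t$,
$$\dot Z=\mathbb E\,x'\cdot b-\theta\int\mathcal T\cdot\nabla\varrho .$$
Displacement concavity of entropy, applied to the optimal map $k\mathcal T$ with $k>0$, gives
$$n(S_*+\log k-S)\le-\int(k\mathcal T-x)\cdot\nabla\varrho .$$
Taking $k=e^{S-S_*}$, we get $-\int\mathcal T\cdot\nabla\varrho\ge ne^{S_*-S}$.

The tails of $\pi_{\theta_*}$ give $\mathbb E|y'|^2\le C\sum_G(1-|m_i|)^{-2}\le CN/\varepsilon$. Thus $Z(0)=0$ and $|Z(T)|\le CN\sqrt{T/\varepsilon}$. By (4), the contribution of $w_{G^c}$ to $\langle\mathbb E\,x'\cdot b\rangle$ is $O(N\sqrt\varepsilon)$. Therefore
$$n\langle\theta e^{S_*-S}\rangle\le\langle\mathbb E\,y'\cdot w_G\rangle+o(N).$$
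Add (5) and use the definition of $B$:
$$\Big\langle\tau^2(e^{S_*-S}-1)+\frac{\pi_\vartheta(\Phi)-\pi_{\theta_*}(\Phi)}{n\theta_*}+B\Big\rangle\le o(1). \tag{7}$$

Let $S(\vartheta)$ be the entropy of $\pi_\vartheta$ divided by $n$. For a log-concave density on $\mathbb R^n$, the variance of its logarithm is at most $n$ [15, Theorem 2.3]. Hence $0<dS(\vartheta)/d\log\vartheta\le1$. Also $d\pi_\vartheta(\Phi)=n\vartheta\,dS(\vartheta)$. Integrating from $\theta_*$, in either direction, shows that the middle term of (7) is at least $e^{S(\vartheta)-S_*}-1$.

Equality of the energies gives $S(\vartheta)=S+D$. Finally,
$$\tau^2e^{S_*-S}+e^{S-S_*+D}\ge2\tau e^{D/2}.\qquad∎$$

If $B$ and $D$ were zero, the expression in Proposition 4 would be $-(1-\tau)^2$. This is the gain available to a cycle.

### B. The cost of coordination

For $s\in\{\pm1\}^G$ put $\hat w=s-m_G$ and
$$q=\frac{2m_G\cdot\hat w}{nv},\qquad u=\frac{|\Xi_G\hat w|}{\sqrt{nv}},\qquad \delta=\sqrt{1-q-jq^2/4},\qquad r=\frac u\delta .$$
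Let $I(r)=(r^2-1)/2-\log r$. Let $\mathcal K$ be the compact set of pairs $(q,u)$ satisfying
$$-\tfrac52\le q\le\tfrac12,\qquad I(r)\le\min\big\{\log2,\ \kappa(\log2-\tfrac12)+\tfrac12\kappa v(1-q)\big\}. \tag{8}$$
On $\mathcal K$ we have $r\ge0.31$. Define
$$\varphi(x)=\frac{2(x-1+e^{-x})}{x^2},\qquad \psi_m(g)=\frac{g^2}2\,\varphi(|g|+mg),$$
$$\Lambda(\beta)=\overline{\log(\cosh\beta m+m\sinh\beta m)-\beta m^2},$$
with $\varphi(0)=1$, and
$$B_0=v\max_{\beta,\beta'}\Big\{\frac{\beta(\delta-u)}{\sqrt{\kappa v}}+\frac{\beta'q}2-\big[\mathbb E_z\psi_m(\beta z+\beta'm)\big]\Big\},$$
$$D_1=\max_\beta\{\beta vq/2-\Lambda(\beta)\},\qquad D_0=D_1+I(r).$$
The maxima are over a fixed compact set containing zero and all the multipliers used in Appendix D. These functions are continuous on $\mathcal K$.

**Lemma 5.** *For each $t>0$ there is $(q,u)\in\mathcal K$ such that, uniformly in $t$,*
$$B\ge B_0(q,u)-o(1),\qquad D\ge D_0(q,u)-o(1).$$
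*These points satisfy $\langle|\tau^2-(1-\lambda+\lambda u^2)|\rangle=o(1)$.*

**Lemma 6.** *Let $K\ge2$, $\kappa<1$, $(q,u)\in\mathcal K$ and $\tau=\sqrt{1-\lambda+\lambda u^2}$. Then*
$$B_0+2\tau e^{D_0/2}-1-\tau^2\ge10^{-3}(1-\tau)^2 .$$

These are proved in Appendices C and D.

*Proof of (1).* Proposition 4, Lemmas 5 and 6, and uniform continuity on $\mathcal K$ give $\langle(1-\tau)^2\rangle=o(1)$. Since $\theta$ is bounded and deterministic, $\langle|\theta-\theta_*|\rangle\to0$ as $h\to0$ and then $T\to\infty$. Lemma 1 transfers this to the game. ∎

## VII. Gain

The producers' conditional gain in one round is $-(1-c)\,\omega_{\rm p}\cdot a(y)$. By Lemma 1 we may compute its time average in the diffusion. There $\langle\mathbb Ea\rangle=a^*-\mathbb E\tilde X_T/T$, so Lemma 3 allows us to replace $a$ by $a^*$.

The map $\omega\mapsto a^*$ is 1-Lipschitz. Where $a^*\ne0$, its divergence is $P-|F|$ almost everywhere. The entries of $\omega_{\rm p}$ have variance $\rho/((1-c)\alpha)$. Averaging over the disorder by Gaussian integration by parts gives
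$$G_{\rm prod}/N\to-\rho(1-\kappa)=-\rho/(1+\chi).$$
The noise traders' expected gain is $-\eta N$, and all gains sum to $-A^2$. This proves (2). ∎

## VIII. Conclusions

For $\rho+2c\ge1$, the formulas of [2] are exact for the logit game up to the transition, however large the fixed learning rate. The theorem does not assume that the volatility settles, but derives this from the balance in Section VI.

Three questions remain outside the proof. The rule $\Gamma=\infty$ is excluded because Lemma 1 needs a Lipschitz choice function; a diagonal argument only gives $\Gamma_N\to\infty$ sufficiently slowly. We have not exchanged the limits in $N$ and $T$. Finally, the numerical constants in Lemma 6 use $K\ge2$.

## Appendix A: From the game to the diffusion

We may restrict to the event that $\|\Xi\|$, $|\omega|/\sqrt N$ and $\sqrt N\|(\Xi_{\mu i}^2-1/P)\|$ are bounded. Its complement has exponentially small probability.

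Given $\xi$, each part of $\Omega^\mu$ is a sum of independent signs. Quantile coupling replaces the two parts of $\omega$ by Gaussians independent of $\Xi$, with squared error $o(N)$.

One round changes $y$ by $-(a^\mu(y)+\mathsf n)$ times row $\mu$ of $\Xi$. Given $\mu$ and the past, $\mathsf n$ is a sum of independent centered terms of size $O(N^{-1/2})$. Its variance is
$$\eta'+\sum_i\Xi_{\mu i}^2(1-f(y_i)^2),$$
which equals $V(y)+o(1)$ in mean square over $\mu$, uniformly in $y$. Quantile coupling replaces $\mathsf n$ by $\sqrt{V(y)}$ times a fresh standard Gaussian. The error is centered and has mean square $o(1)$.

Next freeze $y$ during blocks of $hP$ rounds. The number of visits to $\mu$ in a block can be coupled with independent Bernoulli($h$) variables $\mathsf b_\mu$. The corresponding sums of Gaussians can be coupled with $\mathsf b_\mu z_\mu$. Both errors are centered, with mean square $O(h^2)+o(1)$ per coordinate. We arrive at
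$$y^{k+1}=y^k-\Xi^T\mathsf V^k,\qquad \mathsf V^k_\mu=\mathsf b^k_\mu\big(a^\mu(y^k)+\sqrt{V(y^k)}\,z^k_\mu\big). \tag{9}$$

The maps $a$ and $\sqrt{PV}$ are uniformly Lipschitz. So the mean squared distance between two coupled recursions grows by a factor at most $1+C/P$ per round, apart from the errors above. Within a block, $y$ moves by $O(hN)$ in mean square. Gronwall's lemma bounds the mean squared distance between the game and (9) by $(C_Th+o(1))N$. The same bound compares (3) with its Euler scheme, in which
$$\mathsf V^k=ha(y^k)+\sqrt{2\theta_kh}\,z^k. \tag{10}$$

We now use state evolution in its rectangular form [9; 10, §3]. Let $\Xi$ have i.i.d. centered entries of variance $1/P$, with $\sqrt P\,\Xi_{\mu i}$ sub-Gaussian. Consider finitely many alternating products $\Xi U^k$ and $\Xi^T\mathsf V^k$. Each input is a coordinatewise function of earlier outputs and of i.i.d. Gaussian or bounded side variables, Lipschitz in the outputs and of linear growth. Then the empirical second moments converge to those of a scalar recursion in which the products are replaced by
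$$Z^k+\frac1\alpha\sum_{l<k}\mathbb E\Big(\frac{\partial U^k}{\partial\hat Z^l}\Big)\mathsf V^l,\qquad \hat Z^k+\sum_{l\le k}\mathbb E\Big(\frac{\partial\mathsf V^k}{\partial Z^l}\Big)U^l .$$
The centered Gaussian families $Z$ and $\hat Z$ are independent of the side variables, with covariances $\mathbb EU^kU^l/\alpha$ and $\mathbb E\mathsf V^k\mathsf V^l$.

Take $U^k=f(y^k)$, and replace $V(y^k)$ inductively by its deterministic limit $V_k>0$. Let $\mathsf A^k$ be the scalar variable representing $a(y^k)$, and choose
$$2\theta_k=(1-h)\mathbb E(\mathsf A^k)^2+V_k .$$
In both (9) and (10), $\mathsf V^k=h\mathsf A^k+\mathsf E^k$. The innovation $\mathsf E^k$ has variance $2\theta_kh$ and mean derivative zero with respect to each $Z^l$. It is orthogonal to both parts of $\omega$, to every $Z^l$, and to the earlier innovations.

Moreover, $\mathsf A^k$ is linear in $\omega$, $Z^k$ and the earlier $\mathsf V^l$. By induction, the two recursions have the same second moments and mean derivatives, and hence the same law for $U^k$. Taking $\theta(t)=\theta_{\lfloor t/h\rfloor}$ proves Lemma 1. ∎

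## Appendix B: The ground state

The Gaussian min-max theorem [12] states, for compact $\mathcal V$ and independent standard Gaussian $\mathsf G,g,g'$, that
$$\mathbb P\big(\min_{\mathcal V}|\mathsf Gx|\le b\big)\le2\,\mathbb P\big(\min_{\mathcal V}(|g'||x|-g\cdot x)_+\le b\big).$$
If $\mathcal V$ is convex, the same bound holds for the upper tails.

Absorb $\omega$ as an extra column. The auxiliary objective for $|\omega+\Xi m|/\sqrt P$ is, uniformly up to $o(1)$, the positive part of
$$\sqrt{(N(K-1)+|m|^2)/P}-g\cdot m/P .$$
This function is strongly convex on the cube, with modulus of order $1/N$. The clipped vector $g/\zeta$ satisfies its optimality conditions asymptotically, and its value tends to $(1-\kappa)/\zeta>0$.

Apply the theorem to the cube, and then to the set of $m$ whose empirical law is at least a fixed distance from the claimed limit. This gives the limits of $|a^*|$ and of the empirical law. Since $a^*\ne0$, general position shows that fewer than $P$ columns are orthogonal to $a^*$. They are independent, so the minimizer is unique.

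Now fix a face, that is, a set $F$ with $|F|<P$ and signs $m_{F^c}$. Put $L=NK-|F|$. The vector $\omega'=\omega+\Xi_{F^c}m_{F^c}$ is independent of $\Xi_F$ and has covariance $(L/P)\mathrm{Id}$. The candidate minimizer on this face is
$$m_F=-(\Xi_F^T\Xi_F)^{-1}\Xi_F^T\omega',$$
and $a^*$ is the component of $\omega'$ orthogonal to the range of $\Xi_F$.

Given $\Xi_F$, the vector $m_F$ is Gaussian with covariance $(L/P)(\Xi_F^T\Xi_F)^{-1}$. Given also $\omega'$, the $h_i$ are Gaussian with covariance $(|a^*|^2/P)(\mathrm{Id}-\mathbf{11}^T/L)$. When $\|\Xi_F\|$ and $\sqrt P/|a^*|$ are bounded, both covariances are bounded below.

Take a union bound over faces and subsets. The probability that $\epsilon_1N$ of the numbers $1-|m_i|$ ($i\in F$), or of the numbers $h_i$ ($i\notin F$), lie in $[0,\epsilon]$ is at most $2\cdot6^N(C\epsilon)^{\epsilon_1N}+o(1)$. This completes (a).

The face is optimal when $|m_i|<1$ on $F$ and $h_i>0$ off $F$. The second condition involves only components orthogonal to the range of $\Xi_F$. By rotation invariance it is independent of $(\Xi_F,m_F)$. Bayes' rule therefore gives $\Xi_F$ a conditional density proportional to
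$$\det(\Xi_F^T\Xi_F)^{1/2}\exp\Big(-\frac P2\|\Xi_F\|_{\rm HS}^2-\frac P{2L}|\Xi_Fm_F|^2\Big).$$
The exponential is the reference law. Under it, the determinant is proportional to a product of independent $\chi_k^2$ variables, $P-|F|<k\le P$. Since $\mathbb E\chi_k\ge k/\sqrt{k+1}$, the likelihood ratio has second moment at most $(P+1)/(P-|F|+1)$. This proves (b). ∎

## Appendix C: Entropy and transport costs

By Lemma 2(b), we may prove the static estimates under the reference law. Restrict $\Sigma$ to $G$. Since $|\hat w|^2=\sum_G(1-m_i^2)-2m_G\cdot\hat w$, we have, uniformly in $s$,
$$|\Sigma^{1/2}\hat w|^2/(nv)=\delta^2+o(1).$$
Also $-\frac52-o(1)\le q\le\frac12+o(1)$. Indeed, $2[|m|/(1+|m|)]\le1/2$ and $2\,\overline{|m|+m^2}/v\le5/2$.

**Counting.** For fixed $s$, the ratio $P|\Xi_G\hat w|^2/|\Sigma^{1/2}\hat w|^2$ is $\chi_P^2$. Its two tails at $Pr^2$ are bounded by $e^{-PI(r)}$. By $\cosh m\le e^{m^2/2}$, the number of configurations with overlap at least $q$ is at most
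$$\exp\big\{n\big(\log2-\tfrac12+\tfrac12v(1-q)+o(1)\big)\big\},$$
and it is at most $2^n$.

Divide the bounded range of $(q,u)$ into finitely many small cells. By Markov's inequality, every configuration lies within $o(1)$ of $\mathcal K$. Under independent signs with means $m_i$, Chernoff's bound likewise gives each cell a weight at most $e^{-n(D_0-o(1))}$. Here we used $P\ge n$ and let the mesh tend to zero.

**Concentration.** For fixed $T$, the vector $y_t$ is a Lipschitz function of the Brownian path, with a constant independent of $N$. Both $q$ and $u$ are convex $O(N^{-1/2})$-Lipschitz functions of $s$. The Efron–Stein and Gaussian Poincaré inequalities give them variance $O_T(1/N)$.

Take the point of $\mathcal K$ nearest to their mean. Data processing, first from $y_G$ to $s$ and then to a small neighborhood of this point, gives $D\ge D_0-o(1)$.

Furthermore, $\mathbb E\mathcal S(y)=\eta'+\mathbb E|a^*+\Xi(s-m)|^2/P+o(1)$. Use (4), the identity $\Xi_G^Ta^*=0$ and Lemmas 1 and 2. They give the last assertion of Lemma 5.

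**Transport.** Write $s_i=\operatorname{sign}(y_i+\mathsf e_i)$, with independent logistic $\mathsf e_i$ that are independent of $(y,y')$. Put $Y=(y'+\mathsf e)/\theta_*$. Up to a constant, $\mathbb E|y+\mathsf e_i|=\gamma^{-1}\log\cosh\gamma y$. Hence
$$nB=\mathbb E\sum_{i\in G}(|Y_i|-s_iY_i).$$
Consider
$$M(Y)=\max_s\Big\{\beta\sqrt P\big(|\Sigma^{1/2}\hat w|-|\Xi_G\hat w|\big)+\beta'm_G\cdot\hat w-\sum_i(|Y_i|-s_iY_i)\Big\}.$$

The Gordon and Slepian inequalities [11] imply, for either sign of $\beta$ and any finite family $(x_s,b_s)$, that
$$\mathbb E\max_s\{\beta(\sqrt P|x_s|-|\mathsf Gx_s|)+b_s\}\le\mathbb E\max_s\{\beta z\cdot x_s+b_s\}+C|\beta|\max_s|x_s| .$$
Take $x_s=\Sigma^{1/2}\hat w$. Since $\Sigma-\mathrm{Id}$ has rank one, $\Sigma^{1/2}z-z$ has bounded mean norm. With $g_i=\beta z_i+\beta'm_i$ we obtain
$$\mathbb E_{\mathsf G,Y}M\le\sum_i\mathbb E\big(|Y_i+g_i|-|Y_i|-m_ig_i\big)+O(\sqrt n).$$

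The density of $y_i'/\theta_*$ has logarithmic derivative in $[m_i-1,m_i+1]$, and convolution preserves this property. Also $\mathbb P(Y_i<0)=(1-m_i)/2$. For $g>0$, the derivative in $g$ of the summand is therefore
$$2\,\mathbb P(-g<Y_i<0)\le(1-m_i)\big(1-e^{-(1+m_i)g}\big).$$
Integrating, and arguing symmetrically for $g<0$, bounds the summand by $(1-m_i^2)\psi_{m_i}(g)$.

Finally, $\mathbb E_YM$ is $O(\sqrt n)$-Lipschitz in $\mathsf G$. It concentrates, uniformly over bounded multipliers. Evaluating the expression inside $M$ at the actual $s$ gives $B\ge B_0-o(1)$. ∎

## Appendix D: The scalar inequality

Write $\mathcal E=B_0+2\tau(e^{D_0/2}-1)-(1-\tau)^2$ for the left side of Lemma 6.

### 1. Parameters

We claim that
$$\kappa v\le1.215^{-2},\qquad \lambda(1+jq/4)\le1+q/25\quad(0\le q\le\tfrac12). \tag{11}$$

Suppose first that $j\le0.16$. Integration by parts gives $3v-2=\zeta^2v[m^2]$. Thus $\kappa v\le2/3+j/15<1.215^{-2}$. The second claim is immediate.

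Suppose now that $j>0.16$. Bounding the Gaussian density gives $1-Q\le4\zeta/(3\sqrt{2\pi})$, while $K\ge2$ gives $1-Q\ge2j/(1+j)$. Hence
$$\kappa v=j/\zeta^2\le\frac{2(1+j)^2}{9\pi j}<0.6 .$$
It follows that $\kappa\le0.9$, and that $\kappa\le0.57$ when $j\ge1/3$. Treating $j\le1/3$ and $j\ge1/3$ separately,
$$1/\lambda-1\ge(1-\kappa)^2/j\ge(j-0.16)/8 .$$
This proves (11).

### 2. Bounds on the costs

We have $\varphi(x)\le3/(3+x)$ for $x\ge0$. Indeed, $3-2x+x^2/2-(3+x)e^{-x}$ is convex and has a double zero at $0$. In particular $\varphi\le1$, and optimizing the resulting quadratic gives
$$B_0\ge\tfrac12(\delta-u)^2+\tfrac5{12}q^2. \tag{12}$$

We also need a stronger bound. If $0\le p\le6/11$ and $\frac95p\le(\delta-u)/\sqrt{\kappa v}+q$, then
$$B_0\ge\tfrac35(p^2+p^3+p^4). \tag{13}$$

To prove it, take $\beta=p/(1-p)$ and $\beta'=2\beta$. Put $g=z+2m$, $Y=|g|+mg$ and $\varsigma=\beta/(3+4\beta)\le2/13$. The tangent to $1/(3+\beta Y)$ at $Y=4$ gives
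$$\varphi(\beta Y)\le1-\varsigma Y+\varsigma^2(Y^2-4Y).$$
Put $c_0=\sqrt{8/\pi}$ and $X=m^2$. The fourth derivative of $x\mapsto\mathbb E|z+x|^3$ lies between $3c_0(1-x^2/2)$ and $3c_0$, and the derivative of $\mathbb E(z+x)^3|z+x|$ is $4\mathbb E|z+x|^3$. Integrating gives
$$\mathbb Eg^2Y\ge P_3:=c_0\big(1+6X+2X^2-\tfrac4{15}X^3\big)+6X+8X^2,$$
$$\mathbb Eg^2Y^2\le P_4:=(1+X)(3+24X+16X^2)+c_0\big(16X+32X^2+\tfrac{32}5X^3\big).$$
Thus
$$\mathbb E\psi_m(\beta g)\le\tfrac12\beta^2\{1+4X-\varsigma P_3+\varsigma^2(P_4-4P_3)\}.$$
The derivative of the braces in $X\in[0,1]$ is at least
$$4-15.6\varsigma-9.8\varsigma^2-(22.4\varsigma-92\varsigma^2)X .$$
For $\varsigma\le2/13$ this is positive at both endpoints. We may therefore pass to the parabolic density. Under it, $P_3$ and $P_4$ have means $5.6497\ldots\ge45/8$ and $22.5602\ldots\le4\times5.6497$. Hence
$$[\mathbb E\psi_m(\beta g)]\le\frac9{10}\Big(\beta^2-\frac{25\beta^3}{24+32\beta}\Big).$$
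Since $v\ge2/3$, (13) follows from the identity
$$2\beta p-\beta^2+\frac{25\beta^3}{24+32\beta}=p^2+p^3+p^4+\frac{p^3\{(1-2p)^4+8p^3(2-3p)\}}{(1-p)^2(24+8p)} .$$

Next we bound $D_1$. The variables $m(s-m)$ are bounded by $2$ and have average variance at most $v/5$. Bernstein's bound gives
$$D_1\ge\frac5{12}\,\frac{q^2}{1+5|q|/3}. \tag{14}$$

If $0\le d\le0.3$ and $q\ge2d-1.16d^2$, we have the further bound
$$D_1\ge\tfrac53d^2. \tag{15}$$
Indeed, Jensen's inequality gives $\cosh\beta m+m\sinh\beta m\ge e^{\beta m^2}$, so $\Lambda''(\beta)\le v[m^2e^{-2\beta m^2}]$. For $\beta\ge0$, integrate twice and use $\varphi(x)\le3/(3+x)$. Then pass to the parabolic density and apply Cauchy–Schwarz:
$$\Lambda(\beta)\le\frac{v\beta^2}2\Big[\frac{m^2}{1+2\beta m^2/3}\Big]\le\frac{v\beta^2}{10}\Big(1-\frac{2\beta/7}{1+10\beta/27}\Big).$$
Take $\beta=5d/(1-d)$. This gives $D_1\ge\frac52vd^2$ whenever $(1.16-0.16d)(1+23d/27)\le10/7$, which holds for $d\le0.3$.

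Finally, put $k(r)=(1-r)^2-\frac23(1-r)^3$. For $r\ge0.3$,
$$re^{I(r)/2}\ge r+k(r)/2 .$$
The two sides agree at $r=1$, and the derivative of the logarithm of their ratio has the sign of $(r-1)^3(2r^2+3r-1)$. Consequently, whenever $\tau=\delta'r'$ with $r'$ between $1$ and $r$,
$$\mathcal E\ge B_0+\delta'k(r')+\tau D_1-(1-\tau)^2. \tag{16}$$

### 3. High volatility

Let $\tau\ge1$, so that $u\ge\tau$. Take
$$\delta'=\min\{\tau,\max(\delta,1)\},\qquad d=\delta'-1,\qquad W=\tau-\delta'.$$
Then $r'=\tau/\delta'$ lies between $1$ and $r$. Also $W\le|u-\delta|$ and $|q|\ge\delta'^2-1$.

Use (12), (14), and the inequality $\frac23W^3\ge d\delta'W^2-\frac13d^3\delta'^3$. They give
$$B_0\ge\tfrac12W^2+d^2\big(\tfrac53+\tfrac43d+\tfrac13d\delta'\big),\qquad \delta'k(r')\ge W^2-\tfrac13d^3\delta',$$
$$\tau D_1\ge d^2\frac{5\delta'^2}{5\delta'^2-2}\ge d^2\big(\tfrac75-\tfrac45d\big).$$
By (16),
$$\mathcal E\ge\tfrac12(W-2d)^2+\tfrac1{15}d^2\ge(W+d)^2/137 .$$

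### 4. Low volatility

Let $x=1-\tau>0$, so that $u\le\tau$.

If $q<0$, then $\delta\ge1$. Take $\delta'=1$ and $r'=\tau$. We have $x\le\delta-u$ and $x\le0.69$. By (12) and (16), $\mathcal E\ge x^2(\frac12-\frac23x)\ge0.04x^2$.

Let $q\ge0$. Put $\delta'=\sqrt{1-\lambda+\lambda\delta^2}$ and $d=1-\delta'$. By (11), $2d-d^2\le q+q^2/25\le0.51$. Therefore
$$d\le0.3,\qquad q\ge2d-1.16d^2 .$$
If $u\ge\delta$, then $x\le d$, and (12) gives $B_0\ge1.1x^2$, which suffices.

So assume $u<\delta$. Then $W=x-d$ lies in $[0,\delta-u]$, and $r'=\tau/\delta'$ lies in $[r,1]$. By (8) and (11),
$$I(r')\le0.197+0.339\,\delta'^2 .$$
The function $I(0.32/\delta')-0.339\delta'^2$ is concave in $\delta'^2\in[0.49,1]$ and exceeds $0.22$ at both endpoints. Hence $\tau>0.32$, that is, $x<0.68$.

By (11), we may apply (13) with $p=0.675(x+0.64d-0.96d^2)$. Put $g(x)=0.273x^2+0.184x^3+0.124x^4$. Rounding down and using convexity,
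$$B_0\ge g(x)+g'(x)(0.64d-0.96d^2).$$
The exact expansion of $\delta'k(\tau/\delta')$ in $d$ is
$$k(\tau)-d\big(2x-3x^2+\tfrac43x^3\big)+d^2\tau^2(2\tau-1)+\frac{d^3\tau^2}{1-d}\Big(\frac{2\tau(4-3d)}{3(1-d)}-1\Big).$$
For $\tau\ge0.32$ and $d\le0.3$, its last term is at least $-0.0065d^2$. Together with (15) and (16), these bounds give
$$\mathcal E\ge A_0x^2-A_1xd+A_2d^2,$$
where
$$A_0=0.273-0.483x+0.124x^2,\qquad A_1=1.651-3.353x+1.016x^2,$$
$$A_2=2.66-6.191x+4.47x^2-2.477x^3 .$$

On $[0,0.6]$, the cubic Bernstein coefficients of these polynomials are:

| index | $A_0$ | $A_1$ | $A_2$ |
|---|---|---|---|
| 0 | 0.273 | 1.651 | 2.66 |
| 1 | 0.1764 | 0.9804 | 1.4218 |
| 2 | 0.09468 | 0.43172 | 0.72 |
| 3 | 0.02784 | 0.00496 | 0.019568 |

Each row has $A_2>0$ and $A_0-A_1^2/(4A_2)>0.007$. For $x\le0.6$, the triple $(A_0,A_1,A_2)$ is a convex combination of the rows. So $\mathcal E\ge0.007x^2$.

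For $x=0.6+b$ with $0\le b\le0.08$, direct expansion gives
$$A_0\ge0.0018,\qquad A_1\le0.005-2b,\qquad A_2\ge0.019-3.6b .$$
With $\vartheta=d/x\le1/2$,
$$\mathcal E/x^2\ge0.0018-0.005\vartheta+0.019\vartheta^2+b\vartheta(2-3.6\vartheta)>10^{-3}.$$
This proves Lemma 6. ∎
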